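# Sharp Error Exponents for Group Support Recovery in Incoherent Dictionaries, With an Application to Wavefield Demixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average-case analyses of the group Lasso pass the square-root bottleneck by drawing the support at random, and they bound the failure probability by a negative power of the dimension. We determine how small this probability can be made.

Consider a fixed dictionary of bounded spectral norm, with $G$ orthonormal blocks of size at most $d$ and block coherence $\mu$. Draw $s=\rho G$ active blocks uniformly, where $\rho\to0$ and $\mu^{-1}\log^3G\le s\ll\mu^{-2}/(d+\log G)$. We show that the classical worst-case sparsity thresholds become error exponents in this regime. For sufficiently strong signals in Gaussian noise, the thresholded group Lasso fails with probability at most $\rho^{(1/2-o(1))/\mu}$. For a union of two orthonormal bases, $1/2$ improves to the Elad–Bruckstein constant $\sqrt2-1/2$, and to $1$ for exhaustive search.

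All three constants are sharp. The last two are attained by the two-dimensional cosine/identity dictionary with single-pixel groups, along suitable sequences of grid sizes $N$. For that dictionary, the unthresholded group Lasso with any preassigned regularization parameter fails with probability at least $e^{-(1+o(1))N/s}$ on sufficiently strong signals with random signs.

**Index Terms:** block coherence, convex demixing, error exponent, group Lasso, large deviations, support recovery.

## I. Introduction

We observe
$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma^2I),\tag{1}$$
where the columns of the fixed dictionary $X=[X_1\cdots X_G]\in\mathbb R^{n\times p}$ are divided into $G$ blocks. Only the blocks $\beta^*_g$ with $g$ in an unknown set $S$ of size $s$ are nonzero, and the task is to find $S$. The group Lasso [2] computes
$$\hat\beta\in\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\sum_{g=1}^G\|\beta_g\|.\tag{2}$$
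For $\lambda>0$ and $\vartheta\ge0$, put $\hat S_{\lambda,\vartheta}=\{g:\|\hat\beta_g\|>\vartheta\}$. We call this the thresholded group Lasso, and call the case $\vartheta=0$ the plain group Lasso.

Guarantees that hold for every support and use only the block coherence $\mu$ stop at $s\asymp1/\mu$. This is the square-root bottleneck. Kadkhodaie Elyaderani, Jain, Druce, Gonella and Haupt [1] showed that the plain group Lasso goes far beyond it for random signals, with failure probability at most $12p^{-2\log2}$. They used this result to locate material defects, by separating a wavefield into a cosine-sparse part and a spatially sparse part.

For an inspection procedure, the probability of a wrong answer is a basic specification. We ask how far it can be reduced. The answer is governed by the bottleneck itself. Suppose that the smallest bad set has $m$ blocks. A random support contains that set with probability about $(s/G)^m$. We prove that, up to a small margin in the meaning of "bad", all other causes of failure together have no larger exponential order. This remains true when $s$ is nearly the square of $1/\mu$.

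### A. Prior Work and Our Contributions

In the worst case, convex recovery succeeds up to about $1/(2\mu)$ active columns [3], and there are block analogues [4]. For two orthonormal bases, Elad and Bruckstein [5] obtained the thresholds $(\sqrt2-1/2)/\mu$ for $\ell_1$ minimization and $1/\mu$ for uniqueness. Feuer and Nemirovski [6] showed that the first is tight.

Random supports were analyzed in [7]–[10], and in the block setting in [11] and [1]. The recovery guarantees there are typically stated with polynomially small failure probability. For the conditioning of a random subdictionary with scalar blocks, the bound of Chrétien and Darses [12] has an exponent of order $\min\{1/\mu,\ G/(s\|X\|^2)\}$. This exponent deteriorates as $s$ grows.

The closest result that we know is due to Tropp [13]. He proved that random collections of at most $c(\epsilon)N$ spikes and sines in dimension $N$ are well conditioned, except with probability $\exp(-N^{1/2-\epsilon})$. That theorem permits linear sparsity. It does not identify the exact exponent, and it concerns conditioning only.

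Our contributions, under the conditions given in Section II, are as follows.

- We show that the worst-case restricted isometry and null space constants determine the upper tails of the corresponding constants of a random support (Theorem 1).
- We deduce error exponents for noisy support recovery (Theorem 2 and Corollary 1). These bounds require no randomness in the nonzero coefficients.
- For the dictionary of [1] with single-pixel groups, we prove matching lower bounds along explicit sequences of grid sizes. We also show that the plain group Lasso is much less reliable, so that the polynomial form of the guarantee in [1] cannot be improved (Theorem 3).

The proofs draw on several known ideas. We use Maurey's sampling method as in [14], and tolerate errors on a few coordinates as in [15], [16]. The plan of explaining an upper tail by a short list of small structures comes from large deviations for random graphs; see [17]. Thresholding the group Lasso is standard [18], and our treatment of the noise follows [19]. The examples adapt the Dirac comb [20], and its unbalanced version in [6], to the cosine transform.

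### B. Notation and Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|h\|_{2,1}=\sum_g\|h_g\|$. For $J\subset[G]=\{1,\dots,G\}$, a subscript $J$ denotes restriction to the blocks in $J$, padded with zeros when needed. The largest block size is $d$, and
$$\rho=s/G,\qquad \ell=d+\log G,\qquad H=X^TX-I .$$

Section II states the general results, and Section III treats the demixing application. Sections IV and V contain the proofs. Section VI discusses what remains open. Four auxiliary lemmas are proved in the Appendix.

## II. Main Theoretical Results

Throughout, we assume that
$$X_g^TX_g=I,\qquad \|X_g^TX_{g'}\|\le\mu\quad(g\ne g'),\qquad \|X\|^2\le\Lambda .$$
Thus the diagonal blocks of $H$ vanish, and $\|H\|\le\Lambda$.

**Definition 1.** For $r\ge0$, let $\mathcal H_r=\{h:\|h\|_{2,1}\le1,\ \|Xh\|\le r\}$. For $J\subset[G]$, put
$$\delta(J)=\|X_J^TX_J-I\|,\qquad \kappa^r(J)=\max_{h\in\mathcal H_r}\|h_J\|_{2,1}.$$
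Let $\delta_m$ and $\kappa^r_m$ be their maxima over $|J|\le m$.

Here $\delta_m$ is the block restricted isometry constant. The inequality $\kappa^0(J)<1/2$ is the null space property. It holds exactly when noiseless $\ell_{2,1}$ minimization recovers every vector supported on $J$ (see, e.g., [21]). Taking $r>0$ makes this property robust to noise.

The signal model of [1], [11] has three assumptions.

- $M_1$: the set $S$ is uniform among the $s$-element subsets of $[G]$.
- $M_2$: the sign of each entry of $\beta^*$ has mean zero.
- $M_3$: the unit vectors $\beta_g^*/\|\beta_g^*\|$, $g\in S$, are independent.

For an estimator $\hat S$, let $\mathrm{Err}(\hat S)$ be the supremum of $\Pr(\hat S\ne S)$ over all such distributions whose active blocks have norm at least $\beta_{\min}$. The noise is independent of the signal. Tuning parameters may depend on $X,s,\sigma$ and $\beta_{\min}$, but not otherwise on the distribution. If (2) has several minimizers, any one may be used.

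Our upper bounds use only $M_1$. Our lower bounds use *sign priors*, in which $\beta_g^*=\varepsilon_gv_g$ for $g\in S$, with fixed vectors $v_g$ and independent fair signs $\varepsilon_g$. These priors satisfy $M_1$–$M_3$.

### A. Main Results

**Theorem 1.** For every $\eta\in(0,1/4)$ and $\Lambda\ge1$ there is $c>0$ with the following property. Let $S$ satisfy $M_1$, and let $m\ge1$ be an integer such that

1. $2m\le s\le cG$,
2. $s\mu^2\ell\le c$,
3. $m\mu^2\ell\log^3G\le c$.

Then, for every $0\le r\le r_0:=\eta/(4\sqrt{\Lambda s})$,
$$\Pr\big(\delta(S)\ge\delta_m\big)\ge(\rho/2)^m,\qquad \Pr\big(\delta(S)>\delta_m+\eta\big)\le\rho^{(1-\eta)m},\tag{3}$$
$$\Pr\big(\kappa^r(S)\ge\kappa^r_m\big)\ge(\rho/2)^m,\qquad \Pr\big(\kappa^r(S)>\kappa^r_m+\eta\big)\le\rho^{(1-\eta)m}.\tag{4}$$

In words, each worst-case constant of order $m$ is, up to $\eta$, the upper quantile of the random constant at level about $\rho^m$. This holds for each individual dictionary, even when its worst-case constants are unknown or are better than coherence predicts.

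Up to constants, the second condition follows from the sparsity assumption of [1], which bounds $s\mu^2d\log p$. The third follows from the second whenever $s\ge m\log^3G$. For (3), the proof shows that the second condition can be replaced by $\Pr(\delta(S)\le c)\ge1/2$.

**Theorem 2.** Assume the conditions of Theorem 1. There is $C_0=C_0(\eta,\Lambda)$ such that the following hold with
$$\lambda=3\sigma\sqrt\ell/\eta,\qquad\vartheta=C_0\sigma\sqrt{s\ell},\qquad\beta_{\min}>2\vartheta .$$

1. If $\kappa^{r_0}_m\le1/2-2\eta$, then $\mathrm{Err}(\hat S_{\lambda,\vartheta})\le2\rho^{(1-\eta)m}$.
2. If $\kappa^{r_0}_{2m}\le1-3\eta$, then an exhaustive search estimator $\hat S_{\rm ex}$ satisfies $\mathrm{Err}(\hat S_{\rm ex})\le2\rho^{(1-\eta)m}$.

For equal block sizes, [1] also requires a signal strength of order at least $\sigma\sqrt{s\ell}$. Bounding the worst-case constants by the coherence gives explicit exponents.

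**Corollary 1.** Consider a sequence of problems with $\Lambda$ fixed and
$$\rho\to0,\qquad s\mu^2\ell\to0,\qquad s\ge\mu^{-1}\log^3G,\qquad \frac{\beta_{\min}}{\sigma\sqrt{s\ell}}\to\infty.$$
Then, for suitable $\lambda$ and $\vartheta$,
$$\mathrm{Err}(\hat S_{\lambda,\vartheta})\le\rho^{(1/2-o(1))/\mu}.\tag{5}$$
Suppose also that $X$ is a union of two orthonormal bases, with each block contained in one basis. Then
$$\mathrm{Err}(\hat S_{\lambda,\vartheta})\le\rho^{(\sqrt2-1/2-o(1))/\mu},\qquad \mathrm{Err}(\hat S_{\rm ex})\le\rho^{(1-o(1))/\mu},\tag{6}$$
and, for each fixed $t\in(0,1]$,
$$\Pr(\delta(S)\ge t)\le\rho^{(2t-o(1))/\mu}.\tag{7}$$

The next statement limits every estimator, at every signal strength.

**Proposition 1.** Let $2m\le s\le G/4$. If $\ker X$ contains a nonzero vector with at most $2m$ nonzero blocks, then every estimator has $\mathrm{Err}(\hat S)\ge(\rho/8)^m$.

For example, take $k+1$ mutually orthogonal regular simplices, each consisting of $k+1$ unit vectors that sum to zero, and let $s=\lfloor k^{3/2}\rfloor$. Then $\mu=1/k$ and $\|X\|^2\le2$, and Corollary 1 applies. Proposition 1 shows that the constant $1/2$ in (5) cannot be increased, for any estimator.

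## III. Application: Structural Anomaly Detection

### A. Approach

In [1], a wavefield is recorded at $N$ pixels of a square grid over $T$ frames. Each frame is expanded in the union of the two-dimensional discrete cosine (DCT-II) basis and the identity basis. A cosine group consists of one frequency in all frames. A defect group consists of $D$ adjacent pixels in all frames.

The blocks are orthonormal, and we may take $\Lambda=2$, $d=DT$ and $\mu=2\sqrt{D/N}$. Corollary 1 therefore applies with sparsity up to $o\big(N/(D(DT+\log N))\big)$, using a common parameter $\lambda$ for all groups. We now show that it is exact when $D=1$, in which case $G=2N$.

### B. Main Results

**Theorem 3.** Let $D=1$ and $N\to\infty$. Assume that
$$s\ge\sqrt N\log^3N,\qquad s(T+\log N)=o(N),\qquad \frac{\beta_{\min}}{\sigma\sqrt{s\ell}}\to\infty .$$

1. For every sequence of square grids,
$$\inf_{\lambda}\mathrm{Err}(\hat S_{\lambda,0})\ge\exp\big(-(1+o(1))N/s\big).$$
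2. If $\sqrt N=ab$ for integers $a,b$ with $a$ odd and $a/b\to2\sqrt2$, then
$$\inf_{\lambda,\vartheta}\mathrm{Err}(\hat S_{\lambda,\vartheta})=\rho^{\left(\frac{2\sqrt2-1}{4}+o(1)\right)\sqrt N}.$$
3. If $\sqrt N=ab$ with $a$ odd and $a/b\to2$, then
$$\inf_{\hat S}\mathrm{Err}(\hat S)=\rho^{(1/2+o(1))\sqrt N},$$
where the infimum is over all estimators. Moreover, for each fixed $t\in(0,1)$,
$$\Pr(\delta(S)\ge t)=\rho^{(t+o(1))\sqrt N}.$$

Fix $T$ and take $s\sim N/(\omega\log N)$, where $\omega\to\infty$ arbitrarily slowly. Part 1 gives an error probability of at least $N^{-(1+o(1))\omega}$. Hence no bound that decays faster than every power of $N$ can replace the bound of [1] throughout its range of validity.

Thresholding removes this limitation. At $s\sim N/\log^2N$, for instance, the plain group Lasso has error at least $\exp(-(1+o(1))\log^2N)$. The thresholded version has error at most $\exp(-(\sqrt2-1/2-o(1))\sqrt N\log\log N)$.

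## IV. Proofs of Theorems 1 and 2

### A. Overview of Approach

If $|J|\le s/2$, then
$$\Pr(J\subset S)=\prod_{0\le i<|J|}\frac{s-i}{G-i}\ge(\rho/2)^{|J|}.\tag{8}$$
Both $\delta$ and $\kappa^r$ increase under inclusion, so (8) proves the lower bounds in (3) and (4).

For the upper bounds, a union bound over all $m$-element sets would lose a factor $\binom Gm$. Incoherence avoids this loss. The large blocks of a vector $Hh$ can be located from a short random sample of the blocks of $h$, so they lie in one of only a few sets. The support is unlikely to meet any small one of these sets in more than $m$ blocks. We then show that the remaining blocks contribute little.

Throughout this section, put
$$E=m\log(1/\rho),\qquad\text{so that}\qquad m\le E\le m\log G .$$
We first choose $\gamma>0$ small in terms of $\eta$ and $\Lambda$, and then choose $c$ small in terms of $\gamma$. Constants $C$ may depend on $\Lambda$, but not on $\gamma$ or $c$.

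### B. Locating the Large Blocks

Define the level sets $L_\tau(u)=\{g:\|u_g\|\ge\tau\}$. The next two lemmas are proved in the Appendix.

**Lemma 1.** Let $R,\tau>0$ and $0<\epsilon\le1/2$. There is a family $\mathcal V$ of subsets of $[G]$ with
$$\log|\mathcal V|\le C(R\mu/\tau)^2\ell\log(2/\epsilon)$$
and the following property. For every $u=Hh$ with $\|h\|_{2,1}\le R$, there is a random $V\in\mathcal V$ such that
$$\Pr(g\notin V)\le\epsilon\ \text{ for }g\in L_\tau(u),\qquad \Pr(g\in V)\le\epsilon\ \text{ for }g\notin L_{\tau/2}(u).$$

**Lemma 2.** Fix $R,\tau>0$, and let $u$ range over the vectors $Hh$ with $\|h\|_{2,1}\le R$.

(i) Let $0<\epsilon\le1/2$ and $x>0$. With probability at least $1-e^{-x}$, every such $u$ satisfies
$$|S\cap L_\tau(u)|\le C\Big[\rho|L_{\tau/2}(u)|+\epsilon s+(R\mu/\tau)^2\ell\log(2/\epsilon)+x\Big].$$

(ii) Let $K\ge1$. Except with probability at most
$$\exp\big(C(R\mu/\tau)^2\ell\log G\big)\,(eK\rho)^m,$$
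every such $u$ with $|L_{\tau/2}(u)|\le Km$ satisfies $|S\cap L_\tau(u)|\le m$.

### C. The Null Space Constant

The upper bound in (4) follows at once from the next lemma.

**Lemma 3.** Under the conditions of Theorem 1, there is a family $\mathcal S$ of $s$-element sets with $\Pr(S\notin\mathcal S)\le\rho^{(1-\eta)m}$ and the following property. For each $S\in\mathcal S$ and $h\in\mathcal H_{r_0}$, there is $B\subset S$ with
$$|B|\le m,\qquad\|h_{S\setminus B}\|_{2,1}\le\eta .$$

*Proof.* Let $h\in\mathcal H_{r_0}$ and $u=Hh$. Since $u+h=X^TXh$,
$$\|u+h\|\le\frac{\eta}{4\sqrt s},\qquad \rho\|u\|_{2,1}\le\rho+\sqrt\rho\le\gamma.\tag{9}$$
Put $\tau_0=\gamma/E$ and $B=S\cap L_{\tau_0}(u)$.

*Large blocks.* If $\|u_g\|\ge\tau_0/2$, then $\|h_g\|$ or $\|u_g+h_g\|$ is at least $\tau_0/4$. Hence
$$|L_{\tau_0/2}(u)|\le\frac4{\tau_0}+\frac1{s\tau_0^2}\le Km,\qquad K=\frac{5\log^2(1/\rho)}{\gamma^2}.$$
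Condition 3 gives $C(\mu/\tau_0)^2\ell\log G\le\gamma E$. Condition 1 gives $eK\le\rho^{-\gamma}$. By Lemma 2(ii) with $R=1$, we have $|B|\le m$ for all $h$, except with probability at most $\rho^{(1-2\gamma)m}$.

*Small blocks.* Put $\tau_j=2^{-j}\tau_0$, and let $j_*$ be the least $j\ge0$ with $\tau_j\le2\gamma/s$. For $1\le j\le j_*$ we have $\tau_j>\gamma/s$. Apply Lemma 2(i) at each of these levels, with
$$R=1,\qquad\epsilon_j=\Big(\frac{\gamma}{2s\tau_j}\Big)^2,\qquad x=E+j .$$
The exceptional probabilities sum to at most $e^{-E}=\rho^m$. Outside these events,
$$\begin{aligned}\|u_{S\setminus B}\|_{2,1}&\le s\tau_{j_*}+\sum_{j=1}^{j_*}2\tau_j|S\cap L_{\tau_j}(u)|\\
&\le2\gamma+C\sum_{j=1}^{j_*}\Big[\rho\tau_j|L_{\tau_j/2}(u)|+\frac{\gamma^2}{s\tau_j}+\frac{\mu^2\ell}{\tau_j}\log\frac2{\epsilon_j}+\tau_j(E+j)\Big].\end{aligned}$$

The first terms in the brackets sum to at most $4\rho\|u\|_{2,1}\le4\gamma$. The second terms sum to at most $2\gamma$, and the fourth to at most $3\gamma$.

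For the third terms, put $i=j_*-j$. Then $1/\tau_j\le2^{-i}s/\gamma$ and $\log(2/\epsilon_j)\le C(1+i)$. Their sum is therefore at most $Cs\mu^2\ell/\gamma$, which is at most $\gamma$ by Condition 2.

Together with (9), this gives $\|h_{S\setminus B}\|_{2,1}\le C\gamma+\eta/4\le\eta$. Let $\mathcal S$ consist of the supports outside all the exceptional events. These events have total probability at most $2\rho^{(1-2\gamma)m}\le\rho^{(1-\eta)m}$. ∎

### D. Conditioning of the Subdictionary

We need a standard estimate for typical supports, and a concentration bound for vectors whose mass is spread out. Both are proved in the Appendix.

**Lemma 4.** For $s\ge2$, we have $\mathbb E\,\delta(S)\le C\big(\Lambda\sqrt\rho+\mu\sqrt{s\ell}\big)$.

Put $k=\lceil16E/\gamma^4\rceil$. Call a vector $f$ *flat* if $\|f\|\le1$ and $\|f_g\|\le k^{-1/2}$ for all $g$.

**Lemma 5.** Suppose that $\Pr(\delta(S)\le\gamma)\ge1/2$. Then, with probability at least $1-8e^{-E}$, all flat $f,f'$ supported on $S$ satisfy $|f'^THf|\le3\Lambda\gamma$.

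The hypothesis of Lemma 5 holds by Lemma 4 and Markov's inequality. We now prove the upper bound in (3).

*Concentrated vectors.* Let
$$\mathcal Z=\{z:\|z\|\le1,\ \|z\|_{2,1}\le\sqrt k\},\qquad\tau_0=\gamma/\sqrt k .$$
For $z\in\mathcal Z$, put $u=Hz$ and $B(z)=S\cap L_{\tau_0}(u)$. Since $\|u\|\le\Lambda$,
$$|L_{\tau_0/2}(u)|\le4\Lambda^2k/\gamma^2\le C\gamma^{-6}m\log(1/\rho).$$
Condition 3 gives $C(k\mu/\gamma)^2\ell\log G\le\gamma E$. Apply Lemma 2(ii) with $R=\sqrt k$. Except with probability at most $\rho^{(1-2\gamma)m}$,
$$|B(z)|\le m\quad\text{for all }z\in\mathcal Z.\tag{10}$$

Next put $\tau_j=2^{-j}\tau_0$, and let $j_*$ be the least $j\ge0$ with $\tau_j\le\gamma/\sqrt s$. Then $j_*\le C\log G$. Apply Lemma 2(i) for $1\le j\le j_*$, with $R=\sqrt k$, $\epsilon=1/(2G)$ and $x=E+j$. Except with probability at most $e^{-E}$, all $z\in\mathcal Z$ satisfy
$$\begin{aligned}\|u_{S\setminus B(z)}\|^2&\le\gamma^2+\sum_{j=1}^{j_*}4\tau_j^2|S\cap L_{\tau_j}(u)|\\&\le\gamma^2+C\big[\rho\Lambda^2+k\mu^2\ell\log^2G+\tau_0^2E\big]\le C\gamma^2.\end{aligned}\tag{11}$$
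The last step uses Conditions 1 and 3, together with $k\le17\gamma^{-4}m\log G$.

*Flat vectors.* Assume (10), (11) and the conclusion of Lemma 5. If $f$ is flat and supported on $S$, and $z\in\mathcal Z$, then
$$|z^THf|\le\|u_{S\setminus B(z)}\|+\Lambda\|f_{B(z)}\|\le C\gamma+\Lambda\sqrt{m/k}\le C\gamma .$$
Every unit vector supported on $S$ splits into its $k$ largest blocks, which form a member of $\mathcal Z$, and a flat remainder. Testing $Hf$ against both parts gives
$$\|(Hf)_S\|\le C\gamma.\tag{12}$$

*The extreme eigenvector.* Let $v$ be a unit vector supported on $S$ with $(Hv)_S=\pm\delta(S)v$. Split $v=z+f$ as above, and put $B=B(z)$. By (11) and (12),
$$\delta(S)\|v_{S\setminus B}\|\le C\gamma .$$
Writing $v_B=v-v_{S\setminus B}$, we obtain
$$\delta_m\ge|v_B^THv_B|\ge\delta(S)\|v_B\|^2-\delta(S)\|v_{S\setminus B}\|\ge\delta(S)-2\delta(S)\|v_{S\setminus B}\|\ge\delta(S)-\eta .$$
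The exceptional events have total probability at most $10\rho^{(1-2\gamma)m}\le\rho^{(1-\eta)m}$. This completes the proof of Theorem 1. ∎

### E. Completing the Proof of Theorem 2

In this subsection, $C$ may also depend on $\eta$.

By the Gaussian norm tail bound and a union bound, the set $\{w:\max_g\|X_g^Tw\|\le3\sigma\sqrt\ell\}$ has probability at least $1/2$. By Gaussian isoperimetry, $w$ is within distance $\sigma\sqrt{2E}$ of this set with probability at least $1-e^{-E}$. In that case,
$$\langle w,Xh\rangle\le3\sigma\sqrt\ell\,\|h\|_{2,1}+\sigma\sqrt{2E}\,\|Xh\|\quad\text{for all }h.\tag{13}$$
Assume (13) and $S\in\mathcal S$. This excludes probability at most $2\rho^{(1-\eta)m}$.

We will use $E\le s\ell$. We will also use the following consequence of $h=X^TXh-Hh$:
$$\|h_g\|\le\|Xh\|+\mu\|h\|_{2,1}.\tag{14}$$

*Part 1.* Lemma 3 gives $\kappa^{r_0}(S)\le1/2-\eta$. By homogeneity, every $h$ satisfies
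$$2\|h_S\|_{2,1}\le(1-2\eta)\|h\|_{2,1}+\|Xh\|/r_0 .$$
For $h=\hat\beta-\beta^*$, optimality in (2) gives
$$\tfrac12\|Xh\|^2\le\langle w,Xh\rangle+\lambda\big(2\|h_S\|_{2,1}-\|h\|_{2,1}\big).$$
Combining these two bounds with (13),
$$\tfrac12\|Xh\|^2+\eta\lambda\|h\|_{2,1}\le\big(\lambda/r_0+\sigma\sqrt{2E}\big)\|Xh\|\le C\sigma\sqrt{s\ell}\,\|Xh\| .$$
Hence $\|Xh\|\le C\sigma\sqrt{s\ell}$ and $\|h\|_{2,1}\le C\sigma s\sqrt\ell$. Since $s\mu^2\le1$, (14) gives $\max_g\|h_g\|\le\vartheta$ when $C_0$ is large enough. Thus $\hat S_{\lambda,\vartheta}=S$.

*Part 2.* Minimize $\|y-X\beta\|$ over all $S'\in\mathcal S$ and all $\beta$ supported in $S'$. Let $(S',\tilde\beta)$ be a minimizer, and define $\hat S_{\rm ex}=S'$.

The vector $h=\tilde\beta-\beta^*$ is supported in $S\cup S'$. We claim that $\|h\|_{2,1}\le\|Xh\|/r_0$. Otherwise $h/\|h\|_{2,1}\in\mathcal H_{r_0}$. Applying Lemma 3 to both $S$ and $S'$ would then give $1\le\kappa_{2m}^{r_0}+2\eta$, a contradiction.

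Optimality gives $\frac12\|Xh\|^2\le\langle w,Xh\rangle$. The claim and (13) then yield $\|Xh\|\le C\sigma\sqrt{s\ell}$. By (14), again $\max_g\|h_g\|\le\vartheta$. Thus $\tilde\beta_g\ne0$ for every $g\in S$. Since $|S'|=|S|$, we have $S'=S$. ∎

## V. Proofs of Corollary 1 and the Lower Bounds

### A. Proof of Corollary 1

Let $|J|\le s$ and $h\in\mathcal H_{r_0}$. By (9), $\|(X^TXh)_J\|_{2,1}\le\eta/4$. Hence $\kappa^{r_0}(J)\le\mu|J|+\eta/4$. Part 1 of Theorem 2 therefore applies with $m=\lfloor(1/2-3\eta)/\mu\rfloor$.

For two bases, we use a robust form of the calculation in [5]. Let $J_1,J_2$ be the parts of $J$ in the two bases. Let $W_1,W_2$ be upper bounds on the $\ell_{2,1}$ norms of the two parts of $h$, chosen so that $W_1+W_2=1$. By symmetry, assume $W_1\le W_2$. Put
$$\theta_i=\min\{W_i,\ \mu|J_i|W_{3-i}\},\qquad\theta=\theta_1+\theta_2 .$$
Since $H$ vanishes within each basis, $\|h_J\|_{2,1}\le\theta+\eta/4$.

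If $W_1=0$, then $\theta=0$. Otherwise, with $x=W_1/W_2$,
$$\begin{aligned}\mu|J|&\ge\frac{\theta_1}{W_2}+\frac{\theta_2}{W_1}=\frac\theta{W_1}-\theta_1\Big(\frac1{W_1}-\frac1{W_2}\Big)\\&\ge\theta\Big(1+\frac1x\Big)-(1-x)\ \ge\ \varphi(\theta):=\theta+2\sqrt\theta-1 .\end{aligned}$$
The function $\varphi$ is increasing, with $\varphi(1/2)=\sqrt2-1/2$ and $\varphi(1)=2$. For small $\eta$, the two parts of Theorem 2 thus apply with
$$m=\lfloor\varphi(1/2-3\eta)/\mu\rfloor\qquad\text{and}\qquad m=\lfloor\varphi(1-4\eta)/(2\mu)\rfloor,$$
respectively.

Also,
$$\delta(J)=\|X_{J_1}^TX_{J_2}\|\le\mu\sqrt{|J_1||J_2|}\le\mu|J|/2 .$$
So (3), with $m=\lfloor2(t-2\eta)/\mu\rfloor$, bounds $\Pr(\delta(S)\ge t)$.

In every case $m\asymp1/\mu\to\infty$, and Conditions 1–3 eventually hold for each fixed $\eta$. Letting $\eta\to0$ slowly enough proves (5)–(7). ∎

### B. Proof of Proposition 1

Let $h$ be the kernel vector, and let $U$ be its block support. Since each block of $X$ is injective, $|U|\ge2$. We may assume that $m=\lceil|U|/2\rceil$.

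Cover $U$ by two distinct $m$-element sets $J_1,J_2$. They are disjoint if $|U|$ is even, and share one block otherwise. Write $h=h^{(1)}-h^{(2)}$ with $h^{(i)}$ supported on $J_i$. On a shared block, take $h^{(1)}_g=-h^{(2)}_g=h_g/2$.

Choose a sign prior with $v_g=\pm Mh^{(i)}_g$ for $g\in J_i$. Take $M$ and the other $v_g$ large enough to meet the strength requirement. Let $\mathcal D_i$ be the event that $S\cap U=J_i$ and $\beta^*_U=Mh^{(i)}$.

Subtracting $Mh$ is a probability-preserving bijection from $\mathcal D_1$ to $\mathcal D_2$. It changes the support and leaves $X\beta^*$ unchanged. Every estimator therefore errs with probability at least
$$\Pr(\mathcal D_1)\ge2^{-m}(\rho/2)^m\Big(1-\frac{s}{G-2m}\Big)^m\ge(\rho/8)^m .\qquad∎$$

### C. Cosine Combs

Let $\nu=\sqrt N=ab$ with $a$ odd, and put $\mu=2/\nu$. The one-dimensional cosine basis has entries
$$F_{jk}=\sqrt{2/\nu}\ \omega_k\cos\frac{\pi k(j+1/2)}{\nu},\qquad0\le j,k<\nu,$$
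where $\omega_0=1/\sqrt2$ and $\omega_k=1$ otherwise.

Let $P=\{ai+(a-1)/2:0\le i<b\}$. Then
$$\sum_{j\in P}\cos\frac{\pi k(j+1/2)}\nu=\sum_{i=0}^{b-1}\cos\frac{\pi k(i+1/2)}b .$$
If $2b\nmid k$, this sum equals $\sin(\pi k)/(2\sin(\pi k/2b))=0$. If $k=2bq$, where $0\le q\le(a-1)/2$, every term equals $(-1)^q$.

Expand the indicator of $P\times P$ in the basis $F\otimes F$. Placing the resulting linear relation in the first frame gives a vector $h\in\ker X$. Its nonzero blocks are:

- $b^2$ pixel blocks of norm $1$;
- $((a-1)/2)^2$ *principal* frequency blocks of norm $b^2\mu=2b/a$, for which both frequency indices are nonzero;
- $a$ further frequency blocks of smaller norm.

The inner product of a principal frequency with a pixel of $P\times P$ is $\pm\mu$, with a sign that does not depend on the pixel.

### D. Proof of Theorem 3

The upper bounds in Parts 2 and 3 follow from Corollary 1. We prove the lower bounds, beginning with the simplest.

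*Part 3.* When $a/b\to2$, the comb has $(1+o(1))/\mu$ pixels and $(1+o(1))/\mu$ frequencies. Proposition 1 gives the lower bound for all estimators.

For $t<1$, choose $\lceil t/\mu\rceil$ pixels of the comb and equally many principal frequencies. Their matrix of inner products has rank one and norm at least $t$. By (8),
$$\Pr(\delta(S)\ge t)\ge(\rho/2)^{2\lceil t/\mu\rceil}=\rho^{(t+o(1))\sqrt N}.$$

*Part 2.* When $a/b\to2\sqrt2$, the comb has $(1/\sqrt2+o(1))/\mu$ pixels of norm $1$. It has $(\sqrt2+o(1))/\mu$ principal frequencies of norm $1/\sqrt2+o(1)$. Hence $\|h\|_{2,1}=(1+1/\sqrt2+o(1))/\mu$.

Let $J$ contain all the pixels of the comb, and just enough principal frequencies that $\|h_J\|_{2,1}>\|h_{J^c}\|_{2,1}$. Then
$$|J|=(\sqrt2-1/2+o(1))/\mu .$$

Fix $N$, $\lambda$ and $\vartheta$. Use a sign prior with $v_g=Mh_g$ on $J$, and with fixed vectors of norm $\beta_{\min}$ elsewhere. Consider an outcome in which $J\subset S$, all signs on $J$ are positive, and $X_S$ is injective. Then $y=MXh_J+y_0$, where $y_0$ does not depend on $M$.

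The objective (2) at the point $-Mh_{J^c}$ equals $\frac12\|y_0\|^2+\lambda M\|h_{J^c}\|_{2,1}$. Thus $\hat\beta/M$ is bounded as $M\to\infty$, and each of its limit points $z$ satisfies
$$Xz=Xh_J,\qquad\|z\|_{2,1}\le\|h_{J^c}\|_{2,1}<\|h_J\|_{2,1}.$$
If $\hat S_{\lambda,\vartheta}=S$ along a sequence $M\to\infty$, then some such $z$ is supported in $S$. This contradicts the injectivity of $X_S$. So the estimator fails on this outcome for all large $M$.

By Fatou's lemma, (8), and (7) with $t=1$,
$$\mathrm{Err}(\hat S_{\lambda,\vartheta})\ge2^{-|J|}\Big[(\rho/2)^{|J|}-\rho^{(2-o(1))/\mu}\Big]=\rho^{(\sqrt2-1/2+o(1))/\mu}.$$
This bound does not depend on $\lambda$ or $\vartheta$.

*Part 1.* Let $A=[F\otimes F,\ I]$ be the dictionary for one frame, and let $a_0$ be its constant column. By Lemma 4 and hypergeometric concentration, the following hold with probability $1-o(1)$:

- $\delta(S)=o(1)$;
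- the column $a_0$ is inactive;
- $S$ contains $(1/2+o(1))s$ pixels.

Fix such an $S$, and put
$$\xi=A_S^Ta_0,\qquad\zeta=(A_S^TA_S)^{-1}\xi .$$
The entries of $\xi$ are $N^{-1/2}$ on pixels and zero on frequencies. Hence $\|\xi\|^2=(1+o(1))s/(2N)$ and $\|\zeta-\xi\|=o(\|\xi\|)$.

We first bound the probability of the event $\mathcal B=\{\langle\zeta,\varepsilon\rangle>1\}$ for fair signs $\varepsilon$. Fix $\gamma>0$. Let $Q$ be the law of independent signs with means
$$(1+\gamma)\xi_g/\|\xi\|^2=O(\sqrt N/s)=o(1).$$
Under $Q$, the variable $\langle\zeta,\varepsilon\rangle$ has mean $1+\gamma+o(1)$ and variance $o(1)$. Thus $Q(\mathcal B)\to1$.

The relative entropy of $Q$ with respect to fair signs is $(1+o(1))(1+\gamma)^2/(2\|\xi\|^2)$. By data processing, it is at least $Q(\mathcal B)\log(1/\Pr(\mathcal B))-\log2$. Since $\gamma$ is arbitrary,
$$\Pr(\mathcal B)\ge\exp\big(-(1+o(1))N/s\big).\tag{15}$$

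Now fix $N$ and $\lambda$, and use the sign prior $v_g=Me_1\in\mathbb R^T$. Suppose that $\hat\beta$ has support $S$, and put $z_g=\hat\beta_g/\|\hat\beta_g\|$ for $g\in S$. The optimality conditions give
$$\hat\beta_S-\beta_S^*=(X_S^TX_S)^{-1}(X_S^Tw-\lambda z).$$
The right side is bounded independently of $M$. Hence $z_g\to\varepsilon_ge_1$ as $M\to\infty$.

Let $\Pi$ be the projection onto the orthogonal complement of the range of $A_S$, and let a superscript $(1)$ denote the first frame. The optimality condition for the inactive column $a_0$ implies
$$\lambda\langle\zeta,z^{(1)}\rangle+a_0^T\Pi w^{(1)}\le\lambda .$$
This inequality fails for all large $M$ if $\mathcal B$ occurs and $a_0^T\Pi w^{(1)}\ge0$. Given $S$, the latter event is independent of the signs and has probability at least $1/2$. Fatou's lemma and (15) finish the proof. ∎

## VI. Discussion and Conclusions

A random support allows recovery far beyond the square-root bottleneck, but the worst-case threshold still determines the exponent of the failure probability. In the demixing model of [1], the plain group Lasso falls well short of this exponent. One thresholding step attains at least the fraction $\sqrt2-1/2\approx0.91$ of the best possible exponent, along the grid sizes in Part 3 of Theorem 3.

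Several questions remain. Our cosine examples give exact constants only for $D=1$, and only for grid sizes with a suitable factorization. The exponent may be larger for other sizes. We have not optimized the required signal strength or the constant $c$. Finally, we do not know the exact exponent when $s$ is a fixed fraction of $G$, where the number of bad sets may matter as much as their size.

## VII. Appendix

### A. Proof of Lemma 1

Every block of $u$ has norm at most $R\mu$. If $\tau>R\mu$, take $\mathcal V=\{\emptyset\}$. Assume from now on that $\tau\le R\mu$.

In each block, choose a $1/2$-net of the unit sphere with at most $5^d$ points. Its convex hull contains the ball of radius $1/2$. Let $\mathcal A$ consist of zero and of all these net points, multiplied by $2R$ and padded with zeros. Then $|\mathcal A|\le1+G5^d\le e^{3\ell}$. Every $h$ with $\|h\|_{2,1}\le R$ is the mean of a random element of $\mathcal A$.

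Let $\bar h$ be the average of $q$ independent copies of this element, where
$$q=\lceil288(R\mu/\tau)^2\log(2/\epsilon)\rceil .$$
We use the Hilbert space Hoeffding inequality [22]. It states that a sum of $q$ independent centered vectors of norm at most $b$ has norm at least $x$ with probability at most $2e^{-x^2/(2qb^2)}$. With $b=3R\mu$ and $x=q\tau/4$, it gives
$$\Pr\big(\|(H\bar h)_g-u_g\|\ge\tau/4\big)\le\epsilon\quad\text{for every }g .$$
The set $V=L_{3\tau/4}(H\bar h)$ therefore has the required properties. It belongs to a family of at most $e^{3\ell q}$ sets, and this family does not depend on $h$. ∎

### B. Proof of Lemma 2

We use Hoeffding's comparison theorem [23], which also holds for matrices [24]. The expectation of a convex function of a sample sum is no larger without replacement than with replacement.

(i) For fixed $V$, the comparison gives $\mathbb E\,e^{|S\cap V|}\le e^{2\rho|V|}$. Hence, with probability at least $1-e^{-x}$, every member of the family in Lemma 1 satisfies
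$$|S\cap V|\le2\rho|V|+\log|\mathcal V|+x .$$
Fix such an $S$ and any $u$. Average this inequality over the random set $V$ associated with $u$. The mean of $|S\cap V|$ is at least $\frac12|S\cap L_\tau(u)|$, and the mean of $|V|$ is at most $|L_{\tau/2}(u)|+\epsilon G$. This proves (i).

(ii) Take $\epsilon=1/(2G)$. By a union bound over the blocks, for each $u$ some $V\in\mathcal V$ satisfies
$$L_\tau(u)\subset V\subset L_{\tau/2}(u).$$
If $|V|\le Km$, then
$$\Pr(|S\cap V|\ge m)\le\binom{|V|}{m}\rho^m\le(eK\rho)^m .$$
Summing over these members of $\mathcal V$ proves (ii). ∎

### C. Proof of Lemma 4

This is the usual decoupling argument; compare [8], [11], [12].

Split $S$ uniformly into $S_1,S_2$, of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. Every ordered pair of distinct elements of $S$ lands in $S_1\times S_2$ with the same probability, which is at least $1/4$. Since the diagonal blocks of $H$ vanish, Jensen's inequality gives
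$$\mathbb E\,\delta(S)\le4\,\mathbb E\|H_{S_1S_2}\| .$$

Given $S_1$, the matrix $H_{S_1S_2}H_{S_1S_2}^T$ is a sample sum of the matrices $H_{S_1g}H_{S_1g}^T$. Each summand has norm at most $s\mu^2$. The mean of the sum has norm at most $2\rho\Lambda^2$.

For independent positive semidefinite $q\times q$ matrices $Z_i$ of norm at most $b$, the matrix Chernoff bound [25, Theorem 5.1.1] states that
$$\mathbb E\Big\|\sum Z_i\Big\|\le(e-1)\Big\|\sum\mathbb EZ_i\Big\|+b\log q .$$
By the comparison theorem above, it also applies to our sum. Since $\log(sd)\le\ell$, we get $\mathbb E\|H_{S_1S_2}\|^2\le C(\rho\Lambda^2+s\mu^2\ell)$. ∎

### D. Proof of Lemma 5

Let $S'$ contain each block independently with probability $\rho$. The integer mean $s$ is a median of $|S'|$. Therefore every increasing or decreasing event is at least half as likely for $S'$ as for $S$. In particular, the family $\mathcal G=\{J:\delta(J)\le\gamma\}$ satisfies $\Pr(S'\in\mathcal G)\ge1/4$.

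Define
$$\Delta(S')=\sup_{\alpha\ge0,\ \|\alpha\|\le1}\ \min_{J\in\mathcal G}\ \sum_{g\in S'\triangle J}\alpha_g .$$
Talagrand's convex distance inequality [26] states that
$$\Pr(S'\in\mathcal G)\,\Pr(\Delta(S')\ge x)\le e^{-x^2/4}.$$
Hence $\Delta(S')<\gamma^2\sqrt k/2$, except with probability at most $4e^{-E}$.

Suppose that this bound holds, and let $f,f'$ be flat and supported on $S'$. The weights $\alpha_g=\|f_g\|^2+\|f'_g\|^2$ have norm at most $2/\sqrt k$. So there is $J\in\mathcal G$ with
$$\|f_{J^c}\|^2+\|f'_{J^c}\|^2\le\gamma^2 .$$
It follows that $|f'^THf|\le\delta(J)+2\Lambda\gamma\le3\Lambda\gamma$.

The existence of a flat pair violating this bound is an increasing event. Its probability for $S$ is therefore at most $8e^{-E}$. ∎
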